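\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\br}{\boldsymbol{\varrho}}
\newcommand{\bt}{\boldsymbol{\vartheta}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
\Large A Short Proof of the Local Separation Bound for Gaussian Process Emulation of Deterministic Computer Experiments
\end{center}
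\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The numeric stability of a Gaussian process emulator depends on how far apart its inputs are. Haaland, Wang and Maheshwari quantified this by a lower bound on the covariance quadratic form, in which each input is weighted according to the distance to its nearest neighbor. We give a short proof, with the same constants, in every dimension and for every value of the tuning constant. It places a cone on each input, applies Plancherel's identity, and compares two volumes. No Bessel functions, eigenfunctions, or sums over shells are needed, and every weight is improved along the way. The accompanying bounds on nominal and parameter estimation error also receive short proofs.
\end{abstract}

\section{Background}

An expensive simulation is often replaced by a Gaussian process emulator fitted to a small number of runs, and the choice of those runs determines how good the replacement is. Haaland, Wang and Maheshwari \cite{hwm} split the emulator's error into \emph{nominal}, \emph{numeric}, and \emph{parameter estimation} parts, and bounded each through the design. The numeric bound \cite[Theorem 4.1]{hwm} has the most substantial analytic content, and it is taken here as their main theorem. Its distinguishing feature is that it involves the \emph{local} separation distance of every input.

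Their proof refines the method of Narcowich and Ward \cite{nw} and Schaback \cite{schaback95}, as presented in \cite[Chapter 12]{wendland}. The kernel is replaced by a band-limited one built from a Bessel function, whose off-diagonal entries are summed over infinitely many shells. For the \emph{global} separation distance alone, sharper constants \cite{di} and shorter arguments \cite{schaback02,wi} are available. In particular, Wenzel and Iske \cite{wi} deduce an eigenvalue bound from a multivariate form of Ingham's inequality \cite{ingham}, which rests on the Dirichlet eigenvalue problem in a ball. These results do not give the local weights, for which we know of no proof other than the one in \cite{hwm}.

Here, the local bound is proved from scratch by an argument of Ingham's type. The device of multiplying by $R^2-\|\bw\|^2$ to discard high frequencies comes from \cite{ingham} and, in several dimensions, from Baiocchi, Komornik and Loreti \cite{bkl}; see \cite[Lemma 2.2]{komornik}. Explicit bumps replace the eigenfunction in \cite{kmpo}, and isolated and close frequencies are treated separately in one dimension in \cite{lk}. Our contribution is to see that a plain cone already yields the whole theorem of \cite{hwm}. Its slope is constant, so the effect of closely spaced inputs is measured by counting overlapping balls.

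\section{Preliminaries}

The design $\X=\{\x_1,\ldots,\x_n\}$ consists of distinct points of $\Omega\subset\R^d$. The simulation output is modeled as $f\sim{\rm GP}(\mathbf{h}(\cdot)'\bb,\Psi(\cdot,\cdot))$, with $\mathbf{h}$ known and $\Psi$ positive definite. Write $\K=\Psi(\X,\X)$ and $\bp(\x)=\Psi(\X,\x)$, let $\bH$ have rows $\mathbf{h}(\x_i)'$, and put $\bd=f(\X)-\bH\bb$. At a value $\bt$ of the mean and covariance parameters, the emulator is
\begin{equation}\label{emulator}
\hat f_{\bt}(\x)=\mathbf{h}(\x)'\bb+\bp(\x)'\K^{-1}\bd .
\end{equation}
The norm $\|\cdot\|$ is Euclidean, and $B(\x,r)$ is the open ball with center $\x$ and radius $r$.

Fourier transforms are normalized as $\hat g(\bw)=(2\pi)^{-d/2}\int g(\x)e^{-i\bw'\x}\dd\x$. The main proof uses two textbook facts. First, if $\Phi$ is continuous, integrable and positive definite, with $\hat\Phi\in L_1(\R^d)$, then $\hat\Phi\ge0$ by Bochner's theorem, and Fourier inversion gives
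\begin{equation}\label{inversion}
\sum_{j,k}\alpha_j\alpha_k\Phi(\x_j-\x_k)=(2\pi)^{-d/2}\int|S|^2\,\hat\Phi\dd\bw,
\qquad S(\bw)=\sum_j\alpha_je^{-i\bw'\x_j},
\end{equation}
for real $\alpha_j$. Second, Plancherel's identity, applied to a real, compactly supported Lipschitz function $u$ and to its partial derivatives, gives for $R>0$
\begin{equation}\label{plancherel}
\int\left(u^2-\frac{\|\nabla u\|^2}{R^2}\right)\dd\x=\int\left(1-\frac{\|\bw\|^2}{R^2}\right)|\hat u|^2\dd\bw .
\end{equation}

Sections \ref{nominal}, \ref{numeric} and \ref{param} treat the three sources of error, with the theorems numbered as in \cite{hwm}, and Section \ref{discussion} compares the proofs. The main result is in Section \ref{numeric} and is proved in Appendix \ref{numericProof}, independently of the other two.

\section{Nominal Error}\label{nominal}

When the parameters are known, the mean squared prediction error at $\x$ is
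\[
{\rm MSPE}(\x)=\Psi(\x,\x)-\bp(\x)'\K^{-1}\bp(\x).
\]
The nominal bound follows from the familiar fact that predicting from all the runs is at least as accurate as predicting from one. The proof is in Appendix \ref{nominalProof}.

\begin{thm}\label{nominalThm}
Let $\Psi(\x,\x)=\sigma^2$ on $\Omega$, and let subsets $A_i\ni\x_i$ of $\Omega$ cover $\Omega$. Put $k=n\sup\Psi=n\sigma^2$ and $t=\sigma^2-\min_i\inf_{\x\in A_i}\Psi(\x_i,\x)$. If $n\ge2$, or if $\Psi\ge0$, then
\[
\sup_{\x\in\Omega}{\rm MSPE}(\x)\le t(2k-t)/k .
\]
\end{thm}

The condition ``$n\ge2$ or $\Psi\ge0$'' is not stated in \cite{hwm}, but it cannot be dropped. If $n=1$ and $\Psi(\x_1,\cdot)$ takes both the value zero and a negative value, then the left side equals $\sigma^2$ and the right side is smaller.

\section{Numeric Error}\label{numeric}

Rounding error in (\ref{emulator}) is controlled by a lower bound on $\lambda_{\min}(\K)$ \cite[Section 4]{hwm}. Such a bound is expressed through the following quantities.

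\begin{defi}
For $n\ge2$ and a non-singular matrix $\bT$, the local and global separation distances are
\[
q_j=q_j(\bT)=\tfrac12\min_{k\ne j}\|\bT(\x_j-\x_k)\|,\qquad q=q(\bT)=\min_jq_j .
\]
With $\Gamma_d=\Gamma(d/2+1)$ and $M>0$, put
\[
\hat\Phi_*(M)=\inf_{\|\bw\|\le2M}\hat\Phi(\bw),\qquad
\Upsilon_M=\frac{\hat\Phi_*(M)}{\Gamma_d}\left(\frac{M}{2^{3/2}}\right)^d .
\]
\end{defi}

The number $\Upsilon_M$ is written $\Upsilon_M(\mathbf{0})$ in \cite{hwm}.

\begin{thm}\label{numericThm}
Let $\Phi:\R^d\to\R$ be continuous, integrable and positive definite, with $\hat\Phi\in L_1(\R^d)$. For every $c_*>0$ and $\boldsymbol{\alpha}\in\R^n$,
\begin{equation}\label{main}
\sum_{j,k}\alpha_j\alpha_k\Phi\big(\bT(\x_j-\x_k)\big)\ge
\Upsilon_{c_*/q}\sum_j\alpha_j^2\left(1-\frac{\Gamma_d^2\,\pi}{18}\,\frac{q}{q_j}\left(\frac{12}{c_*}\right)^{d+1}\right).
\end{equation}
Moreover, the weight of $\alpha_j^2$ in (\ref{main}) can be replaced by the strictly larger weight
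\begin{equation}\label{weights}
w_j=\begin{cases}
1&\text{if }q_j\ge(d+1)q/(2c_*),\\
-\Gamma_d^2\,(8/c_*)^d&\text{otherwise.}
\end{cases}
\end{equation}
\end{thm}

Inequality (\ref{main}) is Theorem 4.1 of \cite{hwm}, in the form in which it is proved and applied there. That is, continuity is assumed in their proof, integrability is part of their definition of $\hat\Phi$, and the kernel is evaluated at the transformed inputs $\bT\x_j$.

The idea of the proof in Appendix \ref{numericProof} is to take $u$ in (\ref{plancherel}) to be a sum of cones, one at each input, with coefficients $\alpha_j$. Frequencies beyond $R$ can only decrease the right side, so that side is controlled by (\ref{inversion}). On the left side, a cone that meets no other contributes a positive amount, and the remaining cones lose an amount bounded by their overlap.

\subsection{Stationary Model}

Let $\Psi(\x,\y)=\sigma^2\Phi(\bT(\x-\y))$. For $c_*\ge(d+1)/2$ all the weights (\ref{weights}) equal one, so
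\[
\lambda_{\min}(\K)\ge\sigma^2\,\Upsilon_{c_*/q(\bT)} .
\]
By comparison, the weights in (\ref{main}) are all positive only when $c_*>12(\pi\Gamma_d^2/18)^{1/(d+1)}$. For $d=2$ the two thresholds are $1.5$ and about $6.7$.

\subsection{Non-Stationary Model}

Let $\Psi(\x,\y)=\sigma^2\sum_{l=1}^2\omega_l(\x)\omega_l(\y)\Phi(\bT_l(\x-\y))$ for real functions $\omega_1,\omega_2$. Apply the theorem to each of the two terms of $\mathbf{a}'\K\mathbf{a}$, with $\alpha_j=a_j\omega_l(\x_j)$. For $c_*\ge(d+1)/2$ this gives
\[
\lambda_{\min}(\K)\ge\sigma^2\min_j\sum_{l=1}^2\omega_l(\x_j)^2\,\Upsilon_{c_*/q(\bT_l)} .
\]

\section{Parameter Estimation}\label{param}

Let $\Psi=\sigma^2\Phi_{\br}$, with $\Phi_{\br}$ differentiable in $\br$ and $m=\sup\Phi_{\br}<\infty$, and let $\bt=(\bb',\sigma^2,\br')'$. Write $\partial$ for the gradient in $\br$, with components $\partial_l$. The gradient of (\ref{emulator}) in $\bt$ is $\mathbf{g}=(\mathbf{c}_1',0,\mathbf{c}_3')'$, where
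\[
\mathbf{c}_1=\mathbf{h}(\x)-\bH'\K^{-1}\bp(\x),\qquad
(\mathbf{c}_3)_l=\big(\partial_l\bp(\x)'-\bp(\x)'\K^{-1}\partial_l\K\big)\K^{-1}\bd .
\]
In \cite{hwm}, the squared error caused by maximum likelihood estimation is measured by its delta-method approximation $\mathbf{g}'\mathcal{I}^{-1}\mathbf{g}$, where $\mathcal{I}$ is the Fisher information. For a distribution $F$ on $\Omega$, put
\[
s_1(F)=\lambda_{\min}\left(\int\mathbf{h}\mathbf{h}'\dd F\right),\qquad
s_2(F)=\min_{\|\mathbf{a}\|=1,\ t\in\R}\iint(\mathbf{a}'\partial\Phi_{\br}+t\Phi_{\br})^2\dd F\dd F .
\]
Each is positive unless $\mathbf{a}'\mathbf{h}$, respectively $\mathbf{a}'\partial\Phi_{\br}+t\Phi_{\br}$, vanishes almost surely for some $\mathbf{a}\ne\mathbf{0}$ and some $t$. Let $F_n$ be the empirical distribution of the design. The next result is proved in Appendix \ref{paramProof}.

\begin{thm}\label{paramThm}
If $s_1(F_n),s_2(F_n)>0$, then $\mathcal{I}$ is non-singular and
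\begin{equation}\label{paramBound}
\mathbf{g}'\mathcal{I}^{-1}\mathbf{g}\le\frac{\sigma^2m\|\mathbf{c}_1\|^2}{s_1(F_n)}+\frac{2m^2\|\mathbf{c}_3\|^2}{s_2(F_n)} .
\end{equation}
Suppose that $\mathbf{h}$, $\Phi_{\br}$ and $\partial\Phi_{\br}$ are bounded and continuous, that $F_n\to F$ weakly, and that $s_1(F),s_2(F)>0$. Then (\ref{paramBound}) holds with $F$ in place of $F_n$, up to a non-random factor $1+o(1)$.
\end{thm}

The factor $\sigma^2$ in the first term appears in the derivation in \cite[Appendix F]{hwm}, although it is missing from the statement there.

\section{Discussion}\label{discussion}

The proof of (\ref{main}) in \cite{hwm} needs the Bessel formula for the Fourier transform of a ball, its limit at the origin, a quoted decay estimate for Bessel functions, a diagonal dominance argument, a shell-counting lemma proved by induction, and the summation of a series. The Ingham-type proof of the global bound needs the first Dirichlet eigenfunction of a ball, and its constants involve zeros of Bessel functions \cite{komornik,wi}. Appendix \ref{numericProof} uses none of these. Beyond (\ref{inversion}) and (\ref{plancherel}), it needs two integrals of polynomials, one volume comparison, and an elementary check of constants.

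The proof also shows what the local weights measure. Whenever a weight in (\ref{main}) is positive, the corresponding weight in (\ref{weights}) is one. So, when (\ref{main}) gives a positive bound on $\lambda_{\min}(\K)$, the dependence on the ratios $q/q_j$ can be removed. This is worth keeping in mind when those ratios are used as a design criterion.

There are two limitations. The threshold $(d+1)/2$ was chosen for simplicity, and the eigenfunction method gives a positive global bound at somewhat smaller $c_*$ \cite{komornik}. Also, Theorem \ref{paramThm}, like its counterpart in \cite{hwm}, bounds the delta-method expression and makes no claim about the accuracy of that approximation.

\appendix

\section{Proof of Theorem \ref{nominalThm}}\label{nominalProof}

Let $\x\in A_i$ and $s=\sigma^2-\Psi(\x_i,\x)$, so that $0\le s\le t$. Since $|\Psi|\le\sigma^2$, either hypothesis gives $t\le k$. Now ${\rm MSPE}(\x)$ is the minimum over $\mathbf{a}\in\R^n$ of ${\rm Var}\{f(\x)-\mathbf{a}'f(\X)\}$. Minimizing only over multiples of the $i$th coordinate vector gives
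\[
{\rm MSPE}(\x)\le\sigma^2-\frac{\Psi(\x_i,\x)^2}{\sigma^2}=2s-\frac{s^2}{\sigma^2}\le2s-\frac{s^2}{k}\le2t-\frac{t^2}{k},
\]
because $2s-s^2/k$ increases on $[0,k]$. \qed

\section{Proof of Theorem \ref{numericThm}}\label{numericProof}

Replacing $\x_j$ by $\bT\x_j$, we may assume that $\bT$ is the identity. Put
\[
M=c_*/q,\qquad R=2M,\qquad r=(d+1)/R .
\]
The balls $B_j=B(\x_j,r)$ have volume $V=\pi^{d/2}r^d/\Gamma_d$. The cone $\tau(\x)=(d+1)\max\{1-\|\x\|/r,\,0\}$ has $\|\nabla\tau\|=R$ almost everywhere on its support, and polar coordinates give
\[
\int\tau=V,\qquad\int\tau^2=\frac{2(d+1)}{d+2}\,V\ge\frac43V .
\]
Let $u=\sum_j\alpha_j\tau(\cdot-\x_j)$, and let $E$ be the common value of the two sides of (\ref{plancherel}).

\medskip\noindent\emph{Upper bound for $E$.}
We have $\hat u=\hat\tau S$ and $|\hat\tau|\le(2\pi)^{-d/2}V$. The factor $1-\|\bw\|^2/R^2$ is at most one, and it is negative for $\|\bw\|>R$. Hence
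\begin{equation}\label{upper}
E\le(2\pi)^{-d}\,V^2\int_{\|\bw\|\le R}|S|^2\dd\bw .
\end{equation}

\medskip\noindent\emph{Lower bound for $E$.}
If $q_j\ge r$, then $B_j$ meets no other $B_k$. Its contribution to the left side of (\ref{plancherel}) is therefore $\alpha_j^2(\int\tau^2-V)\ge\alpha_j^2V/3$.

If there are other indices, then $q<r$. For any $\x$, the balls $B(\x_j,q)$ with $\x\in B_j$ are disjoint and lie in $B(\x,2r)$, so there are at most $N=(2r/q)^d$ of them. By the Cauchy--Schwarz inequality, almost everywhere outside the balls already treated,
\[
\frac{\|\nabla u\|^2}{R^2}\le\Big(\sum_{q_j<r}|\alpha_j|\mathbf{1}_{B_j}\Big)^2\le N\sum_{q_j<r}\alpha_j^2\mathbf{1}_{B_j} .
\]
Discarding $u^2$ on this region and integrating, we obtain
\begin{equation}\label{lower}
\frac EV\ge\frac13\sum_{q_j\ge r}\alpha_j^2-N\sum_{q_j<r}\alpha_j^2 .
\end{equation}

\medskip\noindent\emph{Combining the bounds.}
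Put $C_d=\Gamma_d^2\,(8/(d+1))^d$ and $T=C_dN=\Gamma_d^2\,(8/c_*)^d$. Substituting the value of $V$ shows that $(2\pi)^{d/2}\hat\Phi_*(M)/V=C_d\Upsilon_M$. Thus (\ref{inversion}), (\ref{upper}) and (\ref{lower}) give, in turn,
\begin{equation}\label{combined}
\begin{split}
\sum_{j,k}\alpha_j\alpha_k\Phi(\x_j-\x_k)&\ge(2\pi)^{-d/2}\,\hat\Phi_*(M)\int_{\|\bw\|\le R}|S|^2\dd\bw\\
&\ge C_d\Upsilon_M\frac EV
\ge\Upsilon_M\Big(\frac{C_d}{3}\sum_{q_j\ge r}\alpha_j^2-T\sum_{q_j<r}\alpha_j^2\Big).
\end{split}
\end{equation}

\medskip\noindent\emph{The constants.}
We have $C_d>3$ for all $d$, because $C_1=\pi$, $C_2=64/9$, and
\[
\frac{C_{d+2}}{C_d}=\left(\frac{4(d+2)}{d+3}\right)^2\left(1+\frac2{d+1}\right)^{-d}>\frac9{e^2}>1 .
\]
Since $r=(d+1)q/(2c_*)$, inequality (\ref{combined}) proves the bound with the weights (\ref{weights}).

It remains to see that these exceed the weights in (\ref{main}). This is clear when $q_j\ge r$. When $q_j<r$, we have $N>1$ and so $T>1$. Bernoulli's inequality gives $2(3/2)^d\ge d+2$, and therefore
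\[
\frac{\Gamma_d^2\,\pi}{18}\,\frac{q}{q_j}\left(\frac{12}{c_*}\right)^{d+1}
=T\cdot\frac{2\pi}{3}\cdot\frac{2(3/2)^d}{d+1}\cdot\frac r{q_j}>2T>1+T .
\]
So the weight in (\ref{main}) is less than $-T=w_j$. As $\Upsilon_M\ge0$, (\ref{main}) follows. \qed

\section{Proof of Theorem \ref{paramThm}}\label{paramProof}

Fix a direction $\mathbf{v}=(\mathbf{b}',t,\mathbf{a}')'$ in parameter space. The derivative $\dot\K$ of $\K$ in this direction has entries $(\sigma^2\mathbf{a}'\partial\Phi_{\br}+t\Phi_{\br})(\x_i,\x_j)$. Put $\mathbf{D}=\K^{-1/2}\dot\K\K^{-1/2}$, and note that $\mathbf{z}=\K^{-1/2}\bd$ is standard normal. The derivative of the log-likelihood in the direction $\mathbf{v}$ is
\[
\mathbf{b}'\bH'\K^{-1/2}\mathbf{z}+\tfrac12(\mathbf{z}'\mathbf{D}\mathbf{z}-{\rm tr}\,\mathbf{D}).
\]
Its two terms are uncorrelated, and ${\rm Var}(\mathbf{z}'\mathbf{D}\mathbf{z})=2\,{\rm tr}\,\mathbf{D}^2$. Taking the variance gives the usual formula for Gaussian information, which is the equality below. Since $\lambda_{\max}(\K)\le{\rm tr}\,\K\le n\sigma^2m$,
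\begin{equation}\label{info}
\begin{split}
\mathbf{v}'\mathcal{I}\mathbf{v}=\mathbf{b}'\bH'\K^{-1}\bH\mathbf{b}+\tfrac12{\rm tr}\,\mathbf{D}^2
&\ge\frac{\|\bH\mathbf{b}\|^2}{n\sigma^2m}+\frac{\sum_{i,j}\dot K_{ij}^2}{2(n\sigma^2m)^2}\\
&\ge\frac{s_1(F_n)}{\sigma^2m}\|\mathbf{b}\|^2+\frac{s_2(F_n)}{2m^2}\|\mathbf{a}\|^2 .
\end{split}
\end{equation}
If the left side vanishes, then $\mathbf{b}$, $\mathbf{a}$ and $\dot\K$ vanish, and hence so does $t$. Thus $\mathcal{I}$ is positive definite, and
\[
\mathbf{g}'\mathcal{I}^{-1}\mathbf{g}=\max_{\mathbf{v}}\big(2\mathbf{c}_1'\mathbf{b}+2\mathbf{c}_3'\mathbf{a}-\mathbf{v}'\mathcal{I}\mathbf{v}\big).
\]
Inserting (\ref{info}) and maximizing separately over $\mathbf{b}$ and $\mathbf{a}$ gives (\ref{paramBound}).

Finally, minimizing over $t$ in the definition of $s_2(F)$ shows that it is the smallest eigenvalue of
\[
\iint\partial\Phi_{\br}\,\partial\Phi_{\br}'-\Big(\iint\Phi_{\br}\,\partial\Phi_{\br}\Big)\Big(\iint\Phi_{\br}\,\partial\Phi_{\br}\Big)'\Big/\iint\Phi_{\br}^2,
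\]
with integrals taken against $F\times F$. The denominator is positive because $\Phi_{\br}$ is continuous and positive on the diagonal. Under the stated conditions, these integrals and the one defining $s_1$ converge along $F_n\to F$. Hence $s_i(F_n)\to s_i(F)$ for $i=1,2$. \qed

\end{document}
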